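# A Bode integral determines, up to a constant, the sampling rate required for predefined performance of low-pass plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relation between sampling period, actuator capacity and predefined accuracy is determined for single-input low-pass plants driven through an integrator, with uncertain gain and a bounded matched perturbation. The plant starts at rest and is measured exactly. An explicit Bode integral defines a period $\tau_B$. The predefined bounds can be kept when $\tau\le\tau_B/M$, and no deterministic causal controller keeps them when $\tau>M\tau_B$. For output filters with real poles and no zeros, $M$ is an absolute constant. It depends neither on the order, which may be infinite, nor on the number of outputs, the gain ratio or the capacity. The constant tends to one as the mean attenuation in the integral grows, which requires a large capacity and an almost known gain. For moderate capacities, a barrier-function controller acting on a suitable sliding variable attains the limit up to the constant. As consequences, an infinite integrator chain with log-convex barrier widths can be controlled under sampling exactly when the Denjoy–Carleman series converges, and the best accuracy for a heated rod with a fixed actuator is $\exp(-\Theta(\tau^{-1/3}))$.

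*Key words:* sliding-mode control; sampled-data systems; fundamental limitations.

## 1 Introduction

Funnel controllers [1], prescribed performance controllers [2] and barrier function-based adaptive sliding-mode controllers (BFASMC) [3] keep an error inside a set that is fixed in advance. Ovalle, Gonzalez, Fridman and Haimovich [4] showed that, under sampling, this is impossible without a bound on the perturbation. They therefore posed the problem with a finite actuator capacity and asked how the capacity, the sampling period and the barrier width are related. Their answer is a sufficient condition for one controller and a scalar plant. Other plants are to be reduced to the scalar one through a sliding variable.

Two questions remain. What relation must *every* controller obey for a given plant? How much is lost by the scalar reduction? Three lines of earlier work bear on them:

- **Sufficient sampling rates.** These are known for funnel control of higher relative degree [5] and for stabilizing parabolic equations [6]. Event-triggered and predefined schedules are studied in [7].
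- **Accuracy orders.** Sliding modes of order $r$ give accuracy of order $\tau^r$, with unspecified constants [8]. Lower bounds for all causal controllers are known at relative degrees one and two, for Lipschitz perturbations [9,10].
- **Bode integrals.** These limit linear loops [11–13], and have entropy versions for general loops with stochastic inputs [14]. They are necessary conditions on spectra. Peak bounds are usually treated by numerical $\ell^1$ optimization [15].

This paper shows that, for low-pass plants, a Bode integral is both necessary and sufficient for the peak-bounded problem, up to a constant factor in the sampling period. The contributions are the following:

- A limitation for all deterministic causal controllers, with constants independent of the order when the output filters have real poles and no zeros.
- A sliding variable on which the scalar BFASMC attains this limitation up to a constant, unless the capacity is large and the gain is almost known.
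- A second controller for that remaining regime, in which the formula becomes asymptotically exact as the mean attenuation grows.
- Explicit laws for integrator chains of any length and for a diffusion plant.

Several ideas are borrowed. Comparing two perturbations with a common past is standard [4,9,10]. Frequency-shaped sliding variables appear in [16]. High-pass error shaping under an amplitude constraint is the mechanism of exponentially accurate sigma-delta conversion [17]; see [18] for lower bounds in that setting.

## 2 Motivation Example

### 2.1 Considered System

Consider
$$\dot x=g(t)\big(u+\delta(t)\big),\qquad x(0)=0,\qquad y_\alpha=F_\alpha x. \tag{1}$$
The $F_\alpha$ form a nonempty, possibly infinite, family of causal linear time-invariant filters, initially at rest. Each output has a barrier width $\varepsilon_\alpha>0$. For instance, $F=1$ gives the plant of [4], and $F=s^{1-r}$ gives $y^{(r)}=g(u+\delta)$.

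**Assumption 1.** The signals $g,\delta$ are measurable, with $0<g_1\le g(t)\le g_2$ and $|\delta(t)|\le\bar\delta$. The input equals a constant $u_k\in[-c,c]$ on each interval $[k\tau,(k+1)\tau)$, and $0<\bar\delta<c$.

Since $g$ and $\delta$ are otherwise arbitrary, bounded dependence on the state is covered. Define
$$\rho=\frac{g_1(c-\bar\delta)}{g_2(c+\bar\delta)},\qquad \mu=\rho g_2\bar\delta,\qquad R=\log\frac{1+\rho}{1-\rho}.$$
For $g_1=g_2$, one has $R=\log(c/\bar\delta)$. As $c\to\infty$, $R$ tends to the zero-error control capacity of Ranade and Sahai [19].

### 2.2 Barrier-Function Adaptive Control

Let $c_0=\min\{c,2\bar\delta\}$ and $\eta=2g_2c_0\tau$, so that $\eta\le4\mu\tau/\rho$. The sampled BFASMC for a scalar variable $\sigma$ is
$$u_k=-\kappa(\sigma(k\tau)),\qquad \kappa(\sigma)=\frac{c_0\,\sigma}{2\eta-|\sigma|}. \tag{2}$$
The following variant of the invariance result in [4] allows for a drift.

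**Lemma 1.** Let $\dot\sigma=g(u+\delta)+\theta$ and $\sigma(0)=0$, where $|\theta(t)|\le L\sup_{[0,t]}|\sigma|$ and $2L\eta\le\mu$. Then (2) gives $|\sigma|\le\eta$ and $|u|\le c_0$ at all times.

*Proof.* Suppose $|\sigma|\le\eta$ up to time $k\tau$. For $t$ in the next interval put $G=\int_{k\tau}^tg$. On $[-\eta,\eta]$ one has $\kappa'\le1/(g_2\tau)$, so $\sigma\mapsto\sigma-G\kappa(\sigma)$ is nondecreasing there. As long as $|\sigma|\le2\eta$,
$$|\sigma(t)|\le\eta-G(c_0-\bar\delta)+\mu(t-k\tau)\le\eta,$$
because $\mu\le g_1(c_0-\bar\delta)$. Continuity and induction give the claim. ∎

With $\sigma=x$, the lemma only guarantees an accuracy proportional to $\tau$. It will be seen that the outputs can be made far smaller.

**Problem 1** (Predefined performance problem under sampling, PPPS). Find a deterministic rule that computes $u_k\in[-c,c]$ from the past of $x$ on $[0,k\tau]$ and ensures $|y_\alpha(t)|\le\varepsilon_\alpha$ for all $\alpha$, all $t\ge0$ and all admissible $g,\delta$.

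**Remark 1.** If (1) has a state-space model whose state is sampled, every solution yields a static sampled feedback. Let $\mathcal F$ be the set of states that occur at sampling instants. For each of them, select one history that leads to it, and apply the input prescribed for that history. Any admissible $(g,\delta)$ on the next interval extends the selected history. Hence the bounds hold and the next sampled state lies in $\mathcal F$, which serves as the final set.

## 3 Predefined Performance Problem under Sampling

For a function $\Phi$ on $I\subset\mathbb R$, let $\|\Phi\|_I$ be the infimum of the total variations of measures whose Fourier transform equals $\Phi$ on $I$. The subscript is omitted for $I=\mathbb R$, and transfer functions are evaluated at $s=i\xi$. This norm is submultiplicative and is unchanged by factors $e^{iT\xi}$. The inequalities of Bernstein, Bohr and Carlson [20,21] read
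$$\|\xi\|_{|\xi|\le\omega}\le\omega,\qquad \|1/\xi\|_{|\xi|\ge\omega}\le\frac{\pi}{2\omega},\qquad \|\Phi\|^2\le\|\Phi\|_{L^2}\|\Phi'\|_{L^2}. \tag{3}$$

**Assumption 2** (low-pass outputs). Each filter has the form
$$F_\alpha(s)=F_\alpha^\circ(s)\prod_{i=1}^{m_\alpha}\frac{s+1}{s-p_{\alpha i}},\qquad p_{\alpha i}\ge0,\quad F_\alpha^\circ(p_{\alpha i})\neq0,$$
where $F^\circ_\alpha$ is the Laplace transform of a nonzero finite real measure on $[0,\infty)$. Put $f_\alpha(\omega)=\sup_{|\xi|\ge\omega}|F_\alpha(i\xi)|$. There is a function $K$ such that, for all $\alpha$, $\omega>0$ and $\gamma\in(1,2]$,
$$\|F_\alpha\|_{|\xi|\ge\gamma\omega}\le K(\gamma)f_\alpha(\omega),\qquad \|1/F_\alpha\|_{|\xi|\le\omega/\gamma}\le K(\gamma)/f_\alpha(\omega). \tag{4}$$

Below, $C$ denotes constants that depend at most on $K$ and $\gamma$. A filter is called *aperiodic* if
$$F(s)=k\,e^{-Ts}\prod_{j\le m}(s+a_j)^{-1}\prod_{j>m}(1+s/a_j)^{-1}.$$
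Here $k\ne0$, $T\ge0$, the numbers $a_1,\dots,a_m$ are real, and the remaining $a_j$ are positive with $\sum1/a_j<\infty$. Integrators, lags, unstable real poles and delays are thus allowed.

**Proposition 1.** All aperiodic filters satisfy Assumption 2 with one universal function $K$.

*Proof.* The last product is the transform of a probability measure, so $F$ has the required form. Also $f(\omega)=|F(i\omega)|$. By scaling, take $\omega=1$ and $|F(i)|=1$.

Put $n_j=1/(1+a_j^2)$ and $n=\sum n_j$. Let $e_j(\xi)=\sqrt{n_j}\,(i\xi+a_j)$, multiplied by $e^{-i\xi/a_j}$ when $|a_j|>1$. After removing a factor $e^{iT'\xi}$ and a unimodular constant, $1/F=\prod e_j$, where
$$|e_j|^2=1+n_j(\xi^2-1),\qquad |e_j'|\le2n_j\max\{1,|\xi|\}.$$
For $|\xi|\le\gamma^{-1/2}$ this gives $|1/F|\le1$ and $|(1/F)'|\le2ne^{-(n-1)(1-1/\gamma)/2}\le C$. A smooth cutoff and Carlson's inequality prove the second bound in (4).

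For $|\xi|\ge1$ one has $|e_j|\ge|\xi|^{n_j}$. Hence $|F|\le|\xi|^{-n}$ and $|F'|\le2n|\xi|^{1-n}$.

*Case 1: $n\ge2$.* Both functions are at most $C/|\xi|$ on $|\xi|\ge\gamma^{1/2}$. A cutoff and Carlson's inequality prove the first bound in (4).

*Case 2: $n<2$.* At most three indices have $|a_j|\le1$, and each of these factors has bounded norm on $|\xi|\ge\gamma$ by the same argument. The other factors form the transform of a probability measure times $\prod(1+a_j^{-2})^{1/2}\le e^2$. ∎

**Remark 2.** Every nonzero proper rational filter without imaginary zeros, whose poles in $\operatorname{Re}s\ge0$ are real, satisfies Assumption 2 with its own $K$. Such a filter equals $s^{-m}(s+1)^{m-r}G(s)$ with $\|G\|,\|1/G\|<\infty$, and (4) follows from (3).

List the positive poles $p_i$ of the family, each repeated according to its largest multiplicity, and let $P=\sum p_i$. Define
$$W(\omega)=\sup_\alpha\frac{\mu f_\alpha(\omega)}{\omega\,\varepsilon_\alpha},\qquad N=\pi P+\int_0^\infty\log^+W(\omega)\,d\omega .$$
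For $N<\infty$, the *Bode period* $\tau_B$ is the solution of
$$\boxed{\ \pi P+\int_0^{\pi/\tau_B}\log\max\{W(\omega),e^{-R}\}\,d\omega=0.\ } \tag{5}$$
This is the discrete Bode integral for a sensitivity that equals $1/W$ until it reaches the ceiling $e^R$.

**Theorem 1.** Let Assumptions 1 and 2 hold. If $N=\infty$, the PPPS is unsolvable for every $\tau$. If $N<\infty$, the following statements hold.

1. There is $M$, depending only on $K$, such that the PPPS is solvable for $\tau\le\tau_B/M$ and unsolvable for $\tau>M\tau_B$.
2. For each $M'>1$ there is $N_0$, depending only on $M'$ and $K$, such that $M$ can be replaced by $M'$ whenever $\tau_BN\ge N_0$.
3. If $\rho\le9/10$, then $\pi\rho/(4N)\le\tau_B\le4\pi\rho/N$. In this case the solution in item 1 can be taken to be (2), acting on a linear sliding variable.

For aperiodic filters, $M$ is an absolute constant and $N_0$ depends only on $M'$.

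Item 3 applies whenever $c\le19\bar\delta$ or $g_1\le0.9g_2$. The proof is completed in Section 4, and the following facts are used throughout.

Let $\lambda=\sup\{\omega:W(\omega)>1\}$. Since $\omega W(\omega)$ is nonincreasing, $W\ge\lambda/\omega$ below $\lambda$ and $W\le\lambda/\omega$ above $\lambda$. In particular, $\lambda\le\int\log^+W$. Put
$$H(\omega)=\min\{R,\log^+(1/W(\omega))\},\qquad \Psi(\omega)=\pi P+\int_0^\omega(\log^+W-H).$$
The function $H$ is nondecreasing, and $H\ge\min\{R,1\}$ on $[e\lambda,\infty)$. For $N<\infty$, $\Psi$ has a unique positive zero $\Omega=\pi/\tau_B>\lambda$. With $h=H(\Omega)$,
$$N=\int_0^\Omega H\le h\Omega\le R\Omega,\qquad \Omega\le e\lambda+\frac N{\min\{R,1\}}. \tag{6}$$
Thus $\tau_BN/\pi$ is the mean attenuation $\Omega^{-1}\int_0^\Omega H$, and item 2 requires a large $R$.

Rescaling time leaves $\rho,R,h,K$ and $\tau_BN$ unchanged, so $\tau=1$ may be assumed when convenient. Finally, write $\psi(s)=(1-e^{-s})/s$.

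### 3.1 Unsolvability of the PPPS under Slow Sampling

**Proposition 2.** If the PPPS is solvable with period $\tau$, then $N<\infty$ and $\tau\le M\tau_B$, with $M$ depending only on $K$. For each $\gamma\in(1,2]$, also $\tau\le\gamma^6\tau_B$ once $\tau_BN$ exceeds a constant depending only on $K$ and $\gamma$.

*Proof.* Take $\tau=1$ and fix a controller that solves the problem.

*Step 1: two continuations.* For a held input $u$, the possible values of $\dot x$ fill an interval. Its half-length $A(u)$ equals $g_2\bar\delta$ if $|u|\le\bar\delta$, and otherwise
$$A(u)=\tfrac12\big[g_2(|u|+\bar\delta)-g_1(|u|-\bar\delta)\big]\ge g_2\bar\delta .$$
Let $c'\le c$ be the larger of $\bar\delta$ and the supremum of $|u_k|$ over all closed-loop runs. With $b=g_1(c'-\bar\delta)$,
$$b/A(c')\le2\rho/(1-\rho)=e^R-1.$$

Choose a run and an index $k$ with $A(u_k)\ge A(c')/2$. Continue this run in two ways, so that on $[k,k+1)$ the derivatives $\dot x^\pm$ equal the two endpoints of the interval. Afterwards, in each run, let $g=g_1$ and let $\delta$ be the point of $[-\bar\delta,\bar\delta]$ nearest to $-u$. Then $|\dot x^\pm|\le b$ from time $k+1$ on.

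Put $v(t)=(\dot x^+-\dot x^-)(t+k)/(2A(u_k))$. This signal vanishes for $t<0$ and equals a constant $v_j$ on $[j,j+1)$. It satisfies
$$v_0=1,\qquad |v_j|\le\beta:=2(e^R-1)\ \ (j\ge1),\qquad |\tilde y_\alpha|\le\rho\varepsilon_\alpha/\mu,$$
where $\tilde y_\alpha=F_\alpha\int v$. Define
$$B=\min\{\beta,\|v\|_\infty\},\qquad a=\min\{1,B\},\qquad B_+=\max\{1,B\}.$$
Then $\rho\le a=B/B_+$.

*Step 2: $v$ is small at low frequencies.* Let $\phi\in L^1$ have spectrum in $[-\omega,\omega]$. By (4), there is a measure $m$ with $\hat m=1/F_\alpha$ on this interval and total variation at most $C/f_\alpha(\gamma\omega)$.

The bounded function $\phi*v-m*\phi'*\tilde y_\alpha$ is annihilated by $\prod_i(d/dt-p_{\alpha i})$, so it is constant. It tends to zero at $-\infty$, so it vanishes. Bernstein's inequality, followed by the infimum over $\alpha$, gives
$$\Big|\int\phi v\Big|\le C\rho\,\|\phi\|_{L^1}/W(\gamma\omega). \tag{7}$$

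Take a smooth $\chi_0$ supported in $(-\gamma\pi,\gamma\pi)$ whose $2\pi$-translates sum to one, and set $\hat\phi(\xi)=\chi_0(\xi)/\psi(-i\xi)$. Then $\int_j^{j+1}\phi$ equals $1$ for $j=0$ and $0$ for all other integers. Applying (7) to the translates of $\phi$ yields
$$1\le\|v\|_\infty\le C/W(\gamma^2\pi). \tag{8}$$

*Step 3: the Laplace transform $\mathcal V$ of $v$.* Let $s=\varsigma+i\xi$. Put $\omega=(\gamma-1)|\xi|$ and $\varpi=\omega/32$. Suppose that
$$0<\varsigma\le(2^{\gamma-1}-1)\varpi. \tag{9}$$
Let $\phi$ be the convolution of $e^{-\varsigma t}1_{t\ge0}$ with $n$ copies of $(\varpi+\varsigma)e^{\varpi t}1_{t<0}$. Then $\phi(t)=e^{-\varsigma t}$ for $t\ge0$, so $\mathcal V(s)=\int e^{-i\xi t}\phi v$. Moreover,
$$\|\phi\|_{L^1}\le\frac{2^{(\gamma-1)n}}\varsigma,\qquad \|\phi^{(n)}\|_{L^1}\le\frac{(4\varpi)^n}\varsigma,\qquad \|\phi^{(n)}\|_\infty\le(4\varpi)^n.$$

Split $\phi=\phi_1+\phi_2$ by a smooth frequency cutoff that equals one on $[-\omega/2,\omega/2]$ and is supported in $[-\omega,\omega]$. Bohr's inequality and $4\pi\varpi/\omega<1/2$ give
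$$\|\phi_2\|_{L^1}\le C2^{-n}/\varsigma,\qquad\|\phi_2\|_\infty\le C2^{-n}.$$
The function $e^{-i\xi t}\phi_1$ has spectrum in $[-\gamma|\xi|,\gamma|\xi|]$. With $\bar W=B_+W(\gamma^2|\xi|)$, inequality (7) therefore gives
$$|\mathcal V(s)|\le C(1+B/\varsigma)\big(2^{(\gamma-1)n}/\bar W+2^{-n}\big).$$
If $\bar W\ge1$, choose $n=\lfloor\gamma^{-1}\log_2\bar W\rfloor$. Otherwise use $|\mathcal V|\le1+B/\varsigma$. In both cases,
$$\log|\mathcal V(s)|\le C+\log(1+B/\varsigma)-\gamma^{-1}\log^+\bar W. \tag{10}$$

*Step 4: Jensen's inequality.* Write $\mathcal V(s)=\psi(s)V(z)$, where $z=e^{-s}$ and $V(z)=\sum v_jz^j$. Substitute $z=(w-a)/(w+a)$, and consider
$$Z(w)=V(z)/(w+1)^2\qquad\text{on }\operatorname{Re}w\ge\vartheta.$$
The number $\vartheta\in(0,1-1/\gamma]$ is fixed below, depending only on $\gamma$. Since $1-|z|^2=4a\operatorname{Re}w/|w+a|^2$,
$$1+\frac B{\operatorname{Re}s}\le1+\frac B{1-|z|}\le CB_+|w+1|^2 .$$
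Hence $|Z|\le CB_+$. For real $w\in[a,1]$ one has $|V-1|\le B(1-a)/(2a)\le1/2$. In particular, $|Z(1)|\ge1/8$.

Each $\tilde y_\alpha$ is bounded, so $\mathcal V$ vanishes at the $p_i$, with multiplicity. The corresponding zeros $w_i=a\coth(p_i/2)$ of $Z$ must exceed $1$. The Green function of the half-plane, with pole $w_i$, has at $1$ the value
$$\log\Big(1+\frac{2(1-\vartheta)}{w_i-1}\Big)\ge(1-\vartheta)\,2\operatorname{artanh}\frac1{w_i}\ge\frac{p_i}{\gamma a}.$$

Next consider the boundary points $w=\vartheta+it$ with $t=\pm\cot(\omega/2)$ and $0<\omega<\pi/\gamma$. From $s=\int_{-a}^a dr/(w+r)$,
$$\operatorname{Re}s\le\frac{2a\vartheta}{t^2},\qquad \frac{2a|t|}{4+t^2}\le|\operatorname{Im}s|\le\xi(\omega):=2\arctan\Big(a\tan\frac\omega2\Big).$$
For $\vartheta$ small enough, (9) holds at all these points, and $|\psi(s)|\ge1/C$. Then (10) gives
$$\log|Z|\le C+\log B_+-\gamma^{-1}\log^+\big(B_+W(\gamma^2\xi(\omega))\big).$$
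Seen from $1$, these points carry harmonic measure at least $d\omega/(\gamma\pi)$. The Poisson–Jensen inequality for bounded analytic functions [22] yields
$$\frac{\pi P}a+\int_0^{\pi/\gamma}\log^+\big(B_+W(\gamma^2\xi(\omega))\big)\,d\omega\le\gamma^2\pi\log B_++C. \tag{11}$$

*Step 5.* The conclusion is drawn by cases.

*Case 1: $B<1$.* Here $a=\beta$, $B_+=1$ and $a/3\le R\le1/2$. Take $\gamma=2$, so that $\xi(\omega)\le2a\omega$. Then (11) gives
$$P+\int_0^{4\pi a}\log^+W\le Ca.$$
As $W\ge\lambda/\omega$ below $\lambda$, it follows that $\lambda\le Ca$. Monotonicity of $W$ then gives $N\le Ca$. By (6), $\tau/\tau_B=\Omega/\pi\le C$. Also $\tau_BN\le\pi R<2$, so this case does not arise in the second claim.

*Case 2: $B\ge1$.* Here $a=1$, $\xi(\omega)=\omega$ and $R\ge\log(3/2)$. A change of variable in (11) and monotonicity give
$$\pi P+\int_0^{\gamma^2\pi}\log^+(BW)\le\gamma^5\pi\log B+C.$$
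Subtract $\gamma^2\pi\log B$ and use $B\le2e^R$ to obtain
$$\Psi(\gamma^2\pi)\le(\gamma^5-\gamma^2)\pi\log B+C.$$
By (8), $\log B\le\ell+C$, where $\ell=\min\{R,-\log W(\gamma^2\pi)\}$. Beyond $\gamma^2\pi$, the slope of $\Psi$ is at most $-\ell$. Hence $\Psi(\Omega_1)\le C$ for $\Omega_1=\gamma^5\pi$.

Inequality (8) also gives $\lambda\le C$ and $\int_{\Omega_1}^\infty\log^+W\le C$. Therefore, for some constant $C_1$,
$$N-\int_0^{\Omega_1}H\le C_1 .$$
In particular, $N<\infty$. If $\Omega\le\Omega_1$, both claims hold. Otherwise $\int_{\Omega_1}^\Omega H\le C_1$. Since $H\ge\log(3/2)$ beyond $e\lambda$, this gives $\Omega\le C$, and the first claim follows with $\gamma=2$.

For the second claim, note that $H(\Omega_1)\ge(N-C_1)/\Omega_1$, and that $N\ge\tau_BN$ because $\Omega>\pi$. Thus $\Omega\le\Omega_1\big(1+C_1/(N-C_1)\big)\le\gamma^6\pi$ when $\tau_BN$ is large. ∎

### 3.2 PPPS and BFASMC

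From now on $N<\infty$. The next lemma turns bounds in frequency into peak bounds.

**Lemma 2.** Let $E(s)\,s/(s+1)$ be bounded and analytic in $\operatorname{Re}s>0$, and let $E$ vanish at the $p_i$, with multiplicity. Suppose that its boundary values satisfy, for some $\nu,A>0$ and $\gamma\in(1,2]$,
$$|E|+|\xi E'|\le\frac A{W(|\xi|/\gamma^3)}\quad(0<|\xi|\le\nu),\qquad \|E\|_{|\xi|\ge\nu/\gamma}\le\frac A{W(\nu/\gamma^2)}.$$
Then $F_\alpha E$ is the Laplace transform of a measure on $[0,\infty)$ with total variation at most $CA\nu\varepsilon_\alpha/\mu$.

*Proof.* Let $\chi$ be smooth, equal to one on $|\xi|\le1/\gamma$ and supported in $[-1,1]$. Put $\nu_n=\nu\gamma^{-n}$ and $\chi_n=\chi(\xi/\nu_n)-\chi(\xi/\nu_{n+1})$. This function is supported in $\nu_n/\gamma^2\le|\xi|\le\nu_n$. By (3) and (4),
$$\|\chi_nE\|\le\frac{CA}{W(\nu_n/\gamma^3)},\qquad \|F_\alpha\|_{|\xi|\ge\nu_n/\gamma^2}\le\frac{C\nu_n\varepsilon_\alpha}{\mu}\,W(\nu_n/\gamma^3).$$
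Multiply these bounds and sum over $n\ge0$. The remaining piece $1-\chi(\xi/\nu)$ is treated in the same way with the second hypothesis. This produces a measure of the stated size whose Fourier transform equals $F_\alpha E$ for $\xi\ne0$.

The product of $F_\alpha E$ with some power of the outer function $s/(s+1)$ is bounded and analytic in $\operatorname{Re}s>0$. Since $F_\alpha E$ has bounded boundary values, Smirnov's theorem [22] shows that it is itself bounded there. The measure is therefore causal. ∎

**Lemma 3.** Let
$$S(s)=\Big(\frac s{s+\nu}\Big)^2\prod_j\frac{s-q_j}{s+l_j},\qquad l_j>0,\quad q_j\in\{0,l_j\},\quad \sum l_j\le\nu .$$
Then $|S'|\le4\nu|S|/\xi^2$ on the imaginary axis. Moreover, $1-S$ has a causal integrable kernel, $\|S\|\le C$, and $\|s(1-S)\|\le C\nu$, with $C$ absolute.

*Proof.* Take $\nu=1$. The logarithmic derivative of a factor has modulus at most $(l_j+q_j)/\xi^2$, which gives the first claim. Thus $|S|\le\xi^2$ and $|S'|\le4$ for $|\xi|\le2$.

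On $|s|\ge2$, $S$ is analytic and bounded by an absolute constant. Hence $S=1-\kappa_0/s+O(s^{-2})$, with the corresponding expansion for $S'$ and absolute constants. Both $1-S$ and $s(1-S)-\kappa_0$ therefore lie in $H^2$, and they and their derivatives have bounded $L^2$ norms. Apply Carlson's inequality. ∎

To design the sliding variable, put
$$\lambda_j=\sup\{\omega:W(\omega)>2^j\}\quad(j\ge0),\qquad\nu=48N,$$
$$S(s)=\Big(\frac s{s+\nu}\Big)^2\prod_i\frac{s-p_i}{s+p_i}\prod_{j\ge0}\frac s{s+16\lambda_j}.$$
Since $\sum\lambda_j\le\lambda+\int\log_2^+W\le3\int\log^+W$, Lemma 3 applies. Let $k_S$ be the kernel of $1-S$. The sliding variable is the solution of the Volterra equation
$$\sigma=x+k_S*\sigma,\qquad\text{that is,}\qquad x=S\sigma. \tag{12}$$

**Proposition 3.** There is $M_1$, depending only on $K$, such that (2) and (12) solve the PPPS whenever $\tau N\le\rho/M_1$.

*Proof.* Differentiating (12) gives $\dot\sigma=g(u+\delta)+k_S'*\sigma$, where the measure $k_S'$ has total variation at most $C\nu$. Since $\eta\le4\mu\tau/\rho$, Lemma 1 applies for $M_1$ large. Hence $|\sigma|\le\eta$.

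If $2^j<W(|\xi|/8)$, then $\lambda_j\ge|\xi|/8$, and the $j$-th factor of the last product has modulus at most $1/2$. There are at least $\log_2W(|\xi|/8)$ such indices. Consequently,
$$|S(i\xi)|\le\frac{(\xi/\nu)^2}{W(|\xi|/8)}.$$
Also $W(\nu/4)\le1$. By Lemma 3, the hypotheses of Lemma 2 hold with $E=S$, $\gamma=2$ and $A=C$. Since $y_\alpha=F_\alpha S\sigma$,
$$|y_\alpha|\le C\nu\eta\,\varepsilon_\alpha/\mu\le4C(\nu\tau/\rho)\,\varepsilon_\alpha\le\varepsilon_\alpha$$
for $M_1$ large. ∎

## 4 Modifying the Controller for Large Capacities

Controller (2) never uses more than $2\bar\delta$ of the capacity. When $R$ is large, more can be gained by compensating the past values of
$$d=\dot x-g_2u=(g-g_2)u+g\delta,$$
which are available to the controller.

**Proposition 4.** For each $\gamma\in(1,2]$ there is $h_0$, depending only on $K$ and $\gamma$, such that the PPPS is solvable whenever $h\ge h_0$ and $\tau\le\tau_B/\gamma^5$.

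*Proof.* Take $\tau=1$ and $h\ge1$. Then $\Omega\le\pi/\gamma^5$.

*Step 1: a discrete sensitivity.* The function $G=\log^+(e^hW)$ vanishes on $[\Omega,\infty)$. On $(0,\Omega]$ one has $\max\{W,e^{-R}\}=\max\{W,e^{-h}\}$. Hence (5) reads
$$\pi P+\int_0^\infty G=h\Omega .$$
Let $\tilde G(\xi)$ be the average of $G(|\xi|/r)$ over a fixed smooth probability density in $r\in(\gamma^3,\gamma^4)$. It is nonincreasing in $|\xi|$ and vanishes for $|\xi|\ge\pi/\gamma$. It also satisfies
$$\tilde G(\xi)\ge G(|\xi|/\gamma^3),\qquad P+\frac1\pi\int_0^\pi\tilde G\le\frac h\gamma,\qquad |\tilde G^{(k)}(\xi)|\le\frac{Ch}{|\xi|^{k+1}}\quad(k\le3).$$
For $|z|<1$, define
$$S_d(z)=(1-z)^4\prod_i\frac{e^{-p_i}-z}{1-e^{-p_i}z}\;\exp\Big(-\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{i\theta}+z}{e^{i\theta}-z}\,\tilde G(\theta)\,d\theta\Big).$$

Each factor is at least as large at $-r\in[-1,0]$ as at $0$. For the exponential, this is Chebyshev's integral inequality, because the Poisson kernel at $-r$ increases with $|\theta|$ while $\tilde G$ decreases. Thus
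$$S_d(-r)\ge S_d(0)\ge e^{-h/\gamma}\qquad(0\le r\le1). \tag{13}$$

On the circle $z=e^{-i\xi}$, $0<|\xi|\le\pi$, the $k$-th derivative of $\log S_d$ is $O(h|\xi|^{-k-1})$ for $k=1,2$. For the Blaschke product this follows from $P\le h$. For the exponential, split $\tilde G$ by a smooth cutoff at distance comparable to $|\xi|$ from the evaluation point. Use the derivative bounds on the near part and the $L^1$ bound on the far part. Consequently,
$$|S_d|\le\frac{\xi^4e^{-h}}{W(|\xi|/\gamma^3)},\qquad |\partial_\xi S_d|\le\frac{Ch|S_d|}{\xi^2},\qquad |\partial_\xi^2S_d|\le Ch^2, \tag{14}$$
where the last bound uses $|S_d|\le\xi^4$. By the Cauchy–Schwarz inequality, the Taylor coefficients $a_k$ of $S_d$ satisfy
$$\sum(1+k)|a_k|\le Ch^2. \tag{15}$$

*Step 2: compensation of an impulse at time $\iota\in[0,1)$.* Let $\Phi(z)=z^\iota\log(1/z)/(1-z)$, so that $e^{-\iota s}=\psi(s)\Phi(e^{-s})$ for $|\operatorname{Im}s|<\pi$. Cauchy's formula in the disc $|z|<2$, slit along $[-2,0]$, gives
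$$\Phi(z)=\Phi_0(z)+\int_0^2\frac{m(r)}{r+z}\,dr .$$
Here $m$ is real with $|m(r)|\le C(1+|\log r|)$, and $\Phi_0$ is analytic with $|\Phi_0|\le C$ on $|z|\le3/2$. The bounds are uniform in $\iota$. With $\bar r=\min\{r,1\}$, put
$$U(z)=\Phi_0(z)+\int_0^2\frac{m(r)}{r+z}\Big(1-\frac{S_d(z)}{S_d(-\bar r)}\Big)dr-U_0\frac{S_d(z)}{S_d(0)},$$
where $U_0$ is chosen so that $U(0)=0$.

By (13) and (15),
$$0\le1-S_d(0)/S_d(-\bar r)\le\min\{1,Ch^2e^hr\}.$$
Integration gives $|U_0|\le Ch^2$.

For $r\le1$, the Taylor coefficients of $(S_d(-r)-S_d(z))/(r+z)$ have absolute sum at most $\sum k|a_k|$. For $r>1$, the corresponding function is the one for $r=1$ multiplied by $(1+z)/(r+z)$, whose coefficients have absolute sum at most $2$. Therefore
$$U(z)=\sum_{k\ge1}b_k(\iota)z^k,\qquad \sum_k|b_k(\iota)|\le\Gamma:=Ch^4e^{h/\gamma},$$
with real $b_k$ that are continuous in $\iota$.

Define $E_\iota(s)=e^{-\iota s}-\psi(s)U(e^{-s})$, so that $\|E_\iota\|\le1+\Gamma$. For $|\operatorname{Im}s|<\pi$ one has $E_\iota=\psi\,S_d\,J$, where
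$$J(z)=\int_0^2\frac{m(r)\,dr}{(r+z)S_d(-\bar r)}+\frac{U_0}{S_d(0)} .$$
Hence $E_\iota$ vanishes at the $p_i$. On the arc $|\xi|\le\pi/\gamma$ one has $|J|+|J'|\le Ch^2e^{h/\gamma}$. Also $W(\pi/\gamma^3)\le e^{-h}$.

Together with (14), these facts verify the hypotheses of Lemma 2 for both $E_\iota$ and $E_\iota/s$, with $\nu=\pi/\gamma$ and $A=C\Gamma e^{-h}$. The causal kernel $q_\iota$ of $F_\alpha E_\iota/s$ thus satisfies, for every $t$,
$$\sum_j|q_\iota(t-j)|\le\|q_\iota\|_{L^1}+\operatorname{Var}q_\iota\le C\Gamma e^{-h}\varepsilon_\alpha/\mu. \tag{16}$$

*Step 3: the closed loop.* Apply
$$g_2u_k=-\sum_{j<k}\int_0^1b_{k-j}(\iota)\,d(j+\iota)\,d\iota .$$
The definition of $\rho$ gives $c\ge e^h\bar\delta$ and $1-g_1/g_2\le1-\rho\le2e^{-h}$. Choose $h_0$ so large that $\Gamma\le e^h/4$ and $\rho\ge1/2$ for $h\ge h_0$.

If $|d|\le2g_2\bar\delta$ before time $k$, then $|u_k|\le e^h\bar\delta/2\le c$. On the next interval,
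$$|d|\le2e^{-h}g_2|u_k|+g_2\bar\delta\le2g_2\bar\delta .$$
By induction, these bounds hold at all times. Superposition gives
$$y_\alpha(t)=\sum_j\int_0^1q_\iota(t-j)\,d(j+\iota)\,d\iota .$$
By (16), $|y_\alpha|\le Ch^4e^{-(1-1/\gamma)h}\varepsilon_\alpha$. This is at most $\varepsilon_\alpha$ after increasing $h_0$. ∎

*Proof of Theorem 1.* All statements of unsolvability follow from Proposition 2, with $\gamma^6\le M'$ for item 2.

For solvability in item 1, let $h_0$ correspond to $\gamma=2$. If $h\ge h_0$, Proposition 4 applies for $\tau\le\tau_B/32$. If $h<h_0$, then $h\le\min\{R,h_0\}\le C\rho$. By (6), $\tau N\le\pi h\,\tau/\tau_B$, so Proposition 3 applies for $\tau\le\tau_B/M$ with $M$ large.

For item 2, note that $h\ge\tau_BN/\pi$ and use Proposition 4.

For item 3, one has $2\rho\le R\le4\rho$. The bounds on $\tau_B$ follow from (6) and $\lambda\le N$, and Proposition 3 applies. The final sentence is Proposition 1. ∎

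**Remark 3.** Equation (5) addresses all three tasks of [4]. It can be solved for the period, for the widths or for the capacity, with the uncertainty confined to the factor $M$ in the period.

## 5 Examples

All filters in this section are aperiodic, so the constants are absolute. The infimum of the feasible widths is denoted by $\varepsilon^*$.

### 5.1 One output of arbitrary relative degree

For $y^{(r)}=g(u+\delta)$ one has $W=(\lambda/\omega)^r$, $\lambda=(\mu/\varepsilon)^{1/r}$ and $N=r\lambda$. Put $\zeta=\min\{1,R/r\}$. Integrating (5) gives $\Omega=\lambda e^\zeta/\zeta$, and hence $\tau_BN\ge(\pi/e)\min\{r,R\}$. Theorem 1 yields
$$\varepsilon^*=\mu\Big(\frac{\theta\,e^\zeta\,\tau}{\pi\zeta}\Big)^r,\qquad \frac1M\le\theta\le M,$$
where $\theta\to1$ as $\min\{r,R\}\to\infty$.

For $c\le2\bar\delta$, this is $\mu(\Theta(1)\,r\tau/\rho)^r$. For a known gain and $c\ge e^r\bar\delta$, it is $g\bar\delta\big((e/\pi+o(1))\tau\big)^r$ as $r\to\infty$. Further capacity does not improve the latter rate.

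### 5.2 Barriers on a whole chain

Let $y_0=x$ and $\dot y_j=y_{j-1}$ for $1\le j\le n$, where $n$ may be infinite. Put $\varepsilon_{-1}=\mu$, and assume that the ratios $l_j=\varepsilon_{j-1}/\varepsilon_j$ are nonincreasing. Then $\log^+W=\sum_j\log^+(l_j/\omega)$ and $N=\sum_jl_j$.

For $\rho\le9/10$, the relation
$$\tau\sum_{j=0}^n\frac{\varepsilon_{j-1}}{\varepsilon_j}\le C\,\frac{g_1(c-\bar\delta)}{g_2(c+\bar\delta)}$$
is necessary for one absolute value of $C$ and sufficient for another.

For $n=\infty$ and any $\rho$, some sampling period is admissible if and only if $\sum\varepsilon_{j-1}/\varepsilon_j<\infty$. This is the Denjoy–Carleman condition for non-quasianalyticity [21]. In particular, one first-order BFASMC achieves
$$|y_j|\le\mu\,((j+1)!)^2\,(C\tau/\rho)^{j+1}\qquad\text{for all }j\text{ at once}.$$
No controller achieves such bounds with the factorial unsquared, whatever the value of $C$.

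For finite $n\ge2$, the sliding variable can be a static linear combination of the states:
$$\sigma=\Big(\frac d{dt}+N\Big)^2\prod_{j=1}^{n-2}\Big(\frac d{dt}+l_j\Big)\,y_n .$$
Indeed, $y_j=s^{-j}S\sigma$ with $S$ as in Lemma 3 and $\nu=N$. Factoring out first-order lags gives $\|s^{-j}S\|\le C/(l_1\cdots l_j)$. When $\tau N/\rho$ is small, Lemma 1 then gives $|y_j|\le4C(\tau l_0/\rho)\varepsilon_j\le\varepsilon_j$.

### 5.3 A heated rod

Let $T(\chi,t)$ satisfy $T_t=T_{\chi\chi}$ on $0<\chi<1$. The end $\chi=1$ is insulated, and the flux $g(u+\delta)$ enters at $\chi=0$. The total heat $x=\int_0^1T\,d\chi$ obeys (1). The temperature at the insulated end is $y=Fx$, with
$$F(s)=\frac{\sqrt s}{\sinh\sqrt s}=\prod_{j\ge1}\Big(1+\frac s{\pi^2j^2}\Big)^{-1}.$$
Put $\ell=\log(\mu/\varepsilon)$. Then $\log W=\ell-\sqrt{\omega/2}+O(1+|\log\omega|)$. As $\ell\to\infty$, it follows that $\lambda\sim2\ell^2$ and $N\sim\frac23\ell^3$. Also $H\ge\min\{R,\ell\}$ for $\omega\ge C\ell^2$.

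Hence $\Omega$ is comparable to $\ell^2+\ell^3/R$. Theorem 1 gives
$$\log\frac\mu{\varepsilon^*}=\Theta\Big(\min\big\{(R/\tau)^{1/3},\ \tau^{-1/2}\big\}\Big)$$
whenever the minimum exceeds an absolute constant. With a fixed actuator, the optimal error thus decays faster than every power of $\tau$. The finite capacity lowers the exponent from $1/2$ to $1/3$.

## 6 Conclusions

For the low-pass plants considered, predefined performance under sampling has been shown to be governed by the single equation (5). The actuator and the gain uncertainty enter through $R$ and the scale $\mu$, and the plant and the barriers enter through $W$ and $P$. For $\rho\le9/10$, the scalar reduction used in barrier-function design loses at most a constant factor in the sampling rate, provided the sliding variable is designed as in (12).

The constant $M$ has not been optimized, and the exact threshold at moderate capacities is not determined. Measurement noise, several inputs, reaching from arbitrary initial states, and controllers that see only output samples are not covered.

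## References

[1] A. Ilchmann, E. P. Ryan, C. J. Sangwin. Tracking with prescribed transient behaviour. *ESAIM: COCV* 7, 2002.

[2] C. P. Bechlioulis, G. A. Rovithakis. Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. *IEEE Trans. Automat. Control* 53, 2008.

[3] H. Obeid, L. Fridman, S. Laghrouche, M. Harmouche. Barrier function-based adaptive sliding mode control. *Automatica* 93, 2018.

[4] L. Ovalle, A. Gonzalez, L. Fridman, H. Haimovich. Discrete implementations of sliding-mode controllers with barrier-function adaptations require a revised framework. arXiv:2502.15201, 2025.

[5] L. Lanza et al. Sampled-data funnel control and its use for safe continual learning. *Systems Control Lett.* 192, 2024.

[6] I. Karafyllis, M. Krstic. Sampled-data boundary feedback control of 1-D parabolic PDEs. *Automatica* 87, 2018.

[7] J. Schaa, T. Berger. Event-triggered funnel control for output reference tracking of unknown nonlinear systems. arXiv:2610.22153, 2026.

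[8] A. Levant. Sliding order and sliding accuracy in sliding mode control. *Int. J. Control* 58, 1993.

[9] R. Seeber, B. Andritsch. Proper implicit discretization of the super-twisting controller—without and with actuator saturation. *Automatica*, 2025.

[10] M. Zapf, B. Andritsch, L. Fridman, M. Horn. Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863, 2026.

[11] H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[12] C. Mohtadi. Bode's integral theorem for discrete-time systems. *IEE Proc. D* 137, 1990.

[13] G. Stein. Respect the unstable. *IEEE Control Systems Magazine* 23, 2003.

[14] N. C. Martins, M. A. Dahleh, J. C. Doyle. Fundamental limitations of disturbance attenuation in the presence of side information. *IEEE Trans. Automat. Control* 52, 2007.

[15] M. A. Dahleh, J. B. Pearson. $\ell^1$-optimal feedback controllers for MIMO discrete-time systems. *IEEE Trans. Automat. Control* 32, 1987.

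[16] K. D. Young, Ü. Özgüner. Frequency shaping compensator design for sliding mode. *Int. J. Control* 57, 1993.

[17] C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.* 56, 2003.

[18] F. Krahmer, R. Ward. Lower bounds for the error decay incurred by coarse quantization schemes. *Appl. Comput. Harmon. Anal.* 32, 2012.

[19] G. Ranade, A. Sahai. Control capacity. *IEEE Trans. Inform. Theory* 65, 2019.

[20] N. I. Achieser. *Theory of Approximation*. Ungar, 1956.

[21] Y. Katznelson. *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge University Press, 2004.

[22] P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.
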